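# THE NUMBER OF TOPICS SELECTED BY HELD-OUT LIKELIHOOD IN LATENT DIRICHLET ALLOCATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The number of topics in Latent Dirichlet Allocation (LDA) is often chosen by held-out likelihood. We study this choice when long documents of $n$ words are mixtures of exactly $K_0$ fixed topics, but the topic proportions are not Dirichlet. Topics and Dirichlet parameters are fitted to $D$ documents by maximum likelihood. For every smooth density of proportions that vanishes smoothly at the boundary, including the logistic-normal, and for $D$ between a large power of $n$ and $e^n$, the number selected is at least of order $(n\log D)^{(K_0-1)/2}$. This order is exact when near ties go to the smaller model. For Lipschitz densities that are positive almost everywhere on a nonconvex support, the best excess held-out loss with $K$ topics is asymptotic to an explicit constant times $\log\log K/\log K$, when $K$ is a power of $n$ below $n^{(K_0-1)/2}$. A much wider tolerance for ties recovers $K_0$.

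## 1 INTRODUCTION

Latent Dirichlet Allocation (Blei et al. 2003) represents documents as mixtures of topics, with proportions drawn from a Dirichlet distribution. The user must supply the number of topics, and a standard way to choose it is to compare fitted models by their likelihood on held-out documents. In practice this likelihood often keeps improving as topics are added; see Wang (2026) for a recent example. Better scores also need not mean more interpretable topics (Chang et al. 2009).

Much effort has gone into computing the criterion. Wallach et al. (2009) compare simulation methods for it. Motivated by model selection, Glasserman and Lee (2025) analyze importance sampling for long documents, and Lee (2026) extends the analysis to boundary maximizers. These papers leave open what the criterion would select if it were computed exactly. For finite mixtures, Cai et al. (2021) show that misspecification makes the posterior number of components diverge, but give no rate. Ma et al. (2024) determine how many components are needed to approximate a one-dimensional Gaussian mixture. We know of no such rate for LDA. Lower bounds for finite mixtures do not carry over, because an LDA model with only a few topics already has a continuous mixing distribution.

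In this paper, we determine these rates for two classes of misspecified proportions. The documents have exactly $K_0$ linearly independent, strictly positive topics, and only the Dirichlet assumption fails. For smooth densities we find, up to constant factors, the number of topics needed to reach a small held-out loss (Theorem 1). For a class of densities with nonconvex support we find the loss curve over a polynomial range of $K$, with its leading constant (Theorem 2). In both cases, if the Dirichlet parameters are fitted and the corpus is large enough, held-out likelihood selects at least $n^{(K_0-1)/2-o(1)}$ topics. The true number of topics thus appears in the exponent of the selected number. Both classes contain laws arbitrarily close to any Dirichlet distribution.

## 2 LATENT DIRICHLET ALLOCATION (LDA)

### 2.1 Dirichlet Distributions

Let $\theta\sim\mathrm{Dir}_\alpha$ have $K$ components. Put $A=\sum_k\alpha_k$ and $\nu_k=\alpha_k/A$, so that $\nu_k$ is the average weight of topic $k$. We use three known facts. First, for nonnegative integers $N_k$ with sum $n$,

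$$\mathbb E\prod_k\theta_k^{N_k}=\frac{\prod_k(\alpha_k)_{N_k}}{(A)_n},\qquad (a)_j=a(a+1)\cdots(a+j-1).\tag{1}$$

Second, for positive $t_1,\dots,t_K$,

$$\mathbb E\Big(\sum_k\theta_kt_k\Big)^{-A}=\prod_kt_k^{-\alpha_k}.\tag{2}$$

This is the finite case of the Markov–Krein identity; see Cifarelli and Regazzini (1990). Third, by Sethuraman (1994),

$$\theta\overset{d}{=}(1-U)e_I+U\theta',\tag{3}$$

where $U,I,\theta'$ are independent, $\mathbb P(U\le u)=u^A$ on $[0,1]$, $\mathbb P(I=k)=\nu_k$, and $\theta'\sim\mathrm{Dir}_\alpha$. Here $e_k$ is the $k$th unit vector.

### 2.2 Fitted and True Models

The vocabulary has $V$ words. For a distribution $x$ on the vocabulary and a document $w=(w_1,\dots,w_n)$, write $x^{\otimes n}(w)=\prod_tx(w_t)$. An LDA model $M$ consists of topics $\phi_1,\dots,\phi_K$ and a positive parameter vector $\alpha$. Its likelihood is

$$p_M(w)=\mathbb E[X^{\otimes n}(w)],\qquad X=\sum_k\theta_k\phi_k,\quad\theta\sim\mathrm{Dir}_\alpha .$$

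The data come from true topics $\psi_1,\dots,\psi_{K_0}$, with convex hull $\Sigma$ and affine hull $\mathcal H$. Each document draws its word distribution $Y\in\Sigma$ from a law $G$, so

$$p_0(w)=\mathbb E[Y^{\otimes n}(w)].$$

We set $d=K_0-1\ge1$ and assume the following throughout.

**(A1)** The true topics are linearly independent, their entries are at least some $b>0$, and $G$ has a density $g$ with respect to $d$-dimensional volume on $\mathcal H$.

The vocabulary, the true topics and $g$ stay fixed as $n\to\infty$. Positive constants $c,C$ may depend on them and may change from line to line. They never depend on the fitted model.

## 3 EVALUATION METRIC

The expected held-out log-likelihood of $M$ falls short of that of the true law by

$$R_n(M)=\sum_wp_0(w)\log\frac{p_0(w)}{p_M(w)}.$$

We call this the *loss* of $M$. Let $R_n(K)$ be its infimum over all models with at most $K$ topics.

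To select a model, take $D\ge n$ training documents and $D$ held-out documents, all independent with law $p_0$. Let $\mathcal M_K$ consist of the models with at most $K$ topics that satisfy

$$\phi_k(v)\ge1/D,\qquad e^{-D}\le\alpha_k\le e^D.$$

These bounds exclude zero probabilities and ensure that maxima exist. For $K=1,\dots,D$, let $\hat M_K$ maximize the training likelihood over $\mathcal M_K$, and let $\mathrm{HL}(K)$ be its average held-out log-likelihood per document. For a tolerance $\tau\ge0$, define

$$\hat K(\tau)=\min\Big\{K:\mathrm{HL}(K)\ge\max_{K'}\mathrm{HL}(K')-\tau\Big\}.$$

The usual choice is $\hat K(0)$. Since $\hat K(0)\ge\hat K(\tau)$, each lower bound on $\hat K(\tau)$ also applies to it.

## 4 TOPICS AS QUADRATURE NODES

Equations (22) and (29) of Glasserman and Lee (2025) show that, at an interior maximizer, plain Monte Carlo evaluation of a $K_0$-topic likelihood has relative variance of order $n^{d/2}$ per sample. A document locates its word distribution to within about $n^{-1/2}$, and $\Sigma$ contains about $n^{d/2}$ cells of that width.

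An LDA model can itself act as such an estimator. As $A\to0$ with $\nu$ fixed, $p_M$ tends to $\sum_k\nu_k\phi_k^{\otimes n}$, a quadrature rule whose nodes are the topics. A model with the wrong prior can therefore spend topics on integrating against the right one. The standard technique of moment matching gives the following bound.

**Lemma 1** Suppose (A1) holds. For all large $n$ and every $L\ge(d+2)\log n$, there is a model with at most $C(nL)^{d/2}$ topics and loss at most $e^{-L}$. Its topics lie in $\Sigma$, and $e^{-7L}\le\alpha_k\le1$.

This construction makes no use of LDA's ability to mix topics within a document. The main question is whether mixing can achieve the same loss with far fewer topics.

## 5 ASYMPTOTIC HELD-OUT LOSS

We answer this question under either of two conditions, in which $g$ is extended by zero outside $\Sigma$. The proofs are given in the appendix.

**(A2)** The density $g$ is infinitely differentiable on $\mathcal H$.

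**(A3)** The density $g$ is Lipschitz on $\mathcal H$ and positive almost everywhere on its support $S$, and $S$ is not convex.

Condition (A2) holds for every nondegenerate logistic-normal law, and hence for the correlated topic model of Blei and Lafferty (2007). Condition (A3) describes, for example, a corpus made of separated clusters. Every density on $\Sigma$ is a limit in total variation of densities satisfying both conditions, namely finite sums of smooth bumps with disjoint supports.

**Theorem 1** Suppose (A1) and (A2) hold. There are constants $c,C,C_0$ such that the following hold for all large $n$ and all $L\in[C_0\log n,\,n]$.

(i) Some LDA model with at most $C(nL)^{d/2}$ topics has loss at most $e^{-L}$.

(ii) Every LDA model with loss at most $e^{-L}$ has at least $c(nL)^{d/2}$ distinct topics. Moreover, for every $x\in\mathbb R^V$ and $r\ge(nL)^{-1/2}$, it satisfies

$$\sum_{k:\,\|\phi_k-x\|\le r}\nu_k\le Cr^d.\tag{4}$$

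**Remark.** By (4), the extra topics are neither negligible additions to the true topics nor near copies of them. The fitted topics within distance $r$ of the true ones have total weight $O(r^d)$. A model that predicts this well cannot concentrate its weight on the topics that generated the data.

Under (A3) we can describe the loss for smaller $K$. With $Y,Y'$ independent draws from $G$, define

$$\gamma=\int_0^1\mathbb P\big((1-u)Y+uY'\notin S\big)\,\frac{du}{u}.\tag{5}$$

Nonconvexity of $S$ gives $\gamma>0$. The event in (5) forces $g(Y)\le Cu$, so it has probability $O(u)$ and $\gamma<\infty$.

**Theorem 2** Suppose (A1) and (A3) hold, and fix $a>0$. If $n\to\infty$ with $n^a\le K\le n^{d/2-a}$, then

$$R_n(K)\sim d\,\gamma\,\frac{\log\log K}{\log K}.\tag{6}$$

This rate is attained with a symmetric Dirichlet prior.

**Remark.** Two effects compete in the proof. Mixing topics puts mass about $\gamma A$ outside $S$, while too little mixing leaves mass about $K^{-A/d}$ in spikes at the topics. The best compromise is $A\sim d\log\log K/\log K$.

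## 6 THE SELECTED NUMBER OF TOPICS

In this section, each conclusion holds with probability tending to one as $n\to\infty$.

**Corollary 1** Suppose (A1) and (A2) hold. There is a constant $C_1$ such that, if $n^{C_1}\le D\le e^n$, then

$$c\,(n\log D)^{(K_0-1)/2}\le\hat K(D^{-1/2})\le C\,(n\log D)^{(K_0-1)/2}.$$

The slow decay in (6) produces a similar effect in much smaller corpora.

**Corollary 2** Suppose (A1) and (A3) hold, and $D=\lceil n^\beta\rceil$ with $\beta>1$. For every $\kappa<\min\{\beta-1,(K_0-1)/2\}$,

$$\hat K(1/\log n)\ge n^\kappa .$$

If $\beta>1+(K_0-1)/2$, then also $\hat K(1/\log n)\le C(n\log n)^{(K_0-1)/2}$.

Thus, up to a factor $n^{o(1)}$, at least $\min\{D/n,\,n^{(K_0-1)/2}\}$ topics are selected. Our last result shows that the rule in Corollary 1 is consistent when the prior is correctly specified, and that a wider tolerance is consistent whether or not it is.

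**Proposition 1** Suppose (A1) holds.

(i) If the true proportions are Dirichlet and $D\ge n^3$, then $\hat K(D^{-1/2})=K_0$.

(ii) For any $g$, if $D\ge n$, then $\hat K(\sqrt n)=K_0$.

## 7 CONCLUSION

An arbitrarily small departure from Dirichlet proportions can change the number of topics selected by held-out likelihood from $K_0$ to about $n^{(K_0-1)/2}$. This occurs with exact fitting and exact evaluation, so variance reduction cannot remove it. Omitting a true topic costs order $n$ per document, whereas all topics beyond $K_0$ together gain at most order $\log n$. A tolerance between these scales separates the two effects.

Our results are asymptotic, with constants that depend on the true model. The selection results require $\alpha$ to be fitted. We have not proved matching upper bounds for $\hat K(0)$, or for the range $\beta\le1+d/2$ in Corollary 2.

## A APPENDIX

### A.1 Elementary Bounds

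Let $\mathrm{TV}$ denote the total variation distance between $p_0$ and $p_M$. Relative entropy dominates squared Hellinger distance, so for any set $\mathcal E$ of documents,

$$R_n(M)\ge\sum_w\big(\sqrt{p_0(w)}-\sqrt{p_M(w)}\big)^2\ge\big(\sqrt{p_0(\mathcal E)}-\sqrt{p_M(\mathcal E)}\big)^2.\tag{7}$$

Also $\mathrm{TV}\le\sqrt{R_n(M)}$. If all topics of $M$ lie in $\Sigma$, then $p_0/p_M\le b^{-n}$. The inequality $x\log x\le(x-1)(1+\log x)$ for $x\ge1$ then gives

$$R_n(M)\le\big(1+n\log(1/b)\big)\,\mathrm{TV}.\tag{8}$$

Next, suppose that $A\le1$ and that $M$ includes the true topics, each with parameter at least $\alpha_*$. Consider an assignment of the $n$ words to the true topics, with counts $N_k$. By (1), its probability under $M$ is at least $(\alpha_*/n)^{K_0}\prod_kN_k!/n!$. Under the true law its probability is at most $\prod_kN_k!/n!$, by exchangeability. Summing over assignments gives

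$$p_M\ge(\alpha_*/n)^{K_0}p_0.\tag{9}$$

For any model, $\mathrm{Var}\,X(v)=\mathrm{Var}(\phi_I(v))/(A+1)\le1/(A+1)$. The first two moments of $X(v)$ are probabilities of events involving two words, so $|\mathrm{Var}\,X(v)-\mathrm{Var}\,Y(v)|\le3\,\mathrm{TV}$. Every model with sufficiently small loss therefore has

$$A\le\bar A:=2/\max_v\mathrm{Var}\,Y(v).\tag{10}$$

Finally, let $\hat y$ be the vector of word frequencies in a document. Under $x^{\otimes n}$, the inequalities of Chebyshev and Hoeffding give

$$\mathbb P(\|\hat y-x\|>\delta)\le\min\big\{1/(n\delta^2),\;2Ve^{-2n\delta^2/V}\big\}.\tag{11}$$

### A.2 Quadrature Bound

*Proof of Lemma 1.* Parametrize the true proportions by $s\in[0,\pi]^d$:

$$\vartheta_k=\sin^2(s_k/2)\prod_{i<k}\cos^2(s_i/2)\quad(k\le d),\qquad\vartheta_{d+1}=\prod_{i\le d}\cos^2(s_i/2).$$

For complex $s$ with imaginary part $y$, we have $|\sin(s_i/2)|^2+|\cos(s_i/2)|^2=\cosh y_i$. Hence $\sum_k|\vartheta_k|\le\prod_i\cosh y_i\le e^{\|y\|^2/2}$.

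Let $F(s)$ be the probability of a fixed set of documents under proportions $\vartheta(s)$. This is a trigonometric polynomial, even in each coordinate. Expanding over topic assignments shows that $|F(s)|\le e^{n\|y\|^2/2}$. Shifting the contour by $y=-j/n$ bounds its Fourier coefficient at $j\in\mathbb Z^d$ by $e^{-\|j\|^2/(2n)}$.

Let $m=\lceil4\sqrt{nL}\rceil$. By Carathéodory's theorem, some probability measure with $K\le(m+1)^d$ atoms integrates all the functions $\prod_i\cos(j_is_i)$, $0\le j_i\le m$, exactly as $G$ does. Let its atoms correspond to $\phi_k\in\Sigma$, with weights $\nu_k^0$. The total variation distance between $p_0$ and $\sum_k\nu_k^0\phi_k^{\otimes n}$ is at most

$$2\sum_{\|j\|_\infty>m}e^{-\|j\|^2/(2n)}\le Cn^{d/2}e^{-m^2/(4n)}\le Ce^{-3L}.$$

Take $A=e^{-3L}$ and $\nu_k=(1-A)\nu_k^0+A/K$. By (1), all $n$ words are assigned to topic $k$ with probability at least $\nu_k(1-nA)$. The resulting LDA model thus has $\mathrm{TV}\le Cne^{-3L}$, and (8) bounds its loss by $Cn^2e^{-3L}\le e^{-L}$. For large $n$ we have $K\le e^L$, so $\alpha_k\ge A^2/K\ge e^{-7L}$. ∎

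### A.3 Polynomial Moments

For a polynomial $q$, let $\|q\|$ be its maximum absolute value on $[-1,1]$. The next bound is of the kind used for binomial mixtures by Vinayak et al. (2019).

**Lemma 2** There is an absolute constant $C_2\ge1$ with the following property. For every model $M$, every $f\in[-\frac12,\frac12]^V$, and every real polynomial $q$ of degree at most $m\le n/2$,

$$|\mathbb Eq(f\cdot X)-\mathbb Eq(f\cdot Y)|\le2\|q\|\,e^{C_2m^2/n}\sqrt{R_n(M)}.$$

*Proof.* Fix $|x|\le\frac12$. Bernstein's growth bound states that $|q(z)|\le\|q\|e^{m|\operatorname{Im}\arccos z|}$ for complex $z$. We have $|\operatorname{Im}\arccos z|\le C|z-x|$, by analyticity when $|z-x|\le\frac14$ and by logarithmic growth otherwise. Cauchy's estimate on a circle of radius $j/m$ therefore gives $|q^{(j)}(x)|\le(Cm)^j\|q\|$.

There is a unique symmetric multi-affine function of $n$ variables that equals $q$ on the diagonal. Let $\hat q(w)$ be its value at $(f(w_1),\dots,f(w_n))$. By uniqueness, for every $x$,

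$$\hat q(w)=\sum_{j\le m}\frac{q^{(j)}(x)}{j!}\binom nj^{-1}\sum_{T\subseteq\{1,\dots,n\},\,|T|=j}\ \prod_{t\in T}(f(w_t)-x).$$

Suppose the words are i.i.d., and take $x=\mathbb Ef(w_1)$. The products are then orthogonal, so $\mathbb E\hat q=q(x)$ and

$$\mathbb E\hat q^2\le\|q\|^2\sum_j\frac{(Cm)^{2j}}{j!\,(n/2)^j}\le\|q\|^2e^{2C_2m^2/n}.$$

This second-moment bound also holds under the mixtures $p_0$ and $p_M$. The difference to be bounded is $\sum_w\hat q(w)(p_M(w)-p_0(w))$. Write $p_M-p_0=(\sqrt{p_M}-\sqrt{p_0})(\sqrt{p_M}+\sqrt{p_0})$, and apply Cauchy–Schwarz and (7). ∎

### A.4 Smoothness of the Fitted Topic Measure

*Proof of Theorem 1.* Take $C_0=4(2\bar A+d+6)$. Part (i) follows from Lemma 1.

For part (ii), we show that smoothness of $G$ passes through (2) to the measure $\sum_k\nu_k\delta_{\phi_k}$, down to scale $(nL)^{-1/2}$. Let $R_n(M)\le e^{-L}$, so that (10) holds, and put $m=\lfloor\sqrt{nL/(4C_2)}\rfloor\le n/2$.

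Fix a linear map $\Pi:\mathbb R^V\to\mathbb R^d$ that is injective on $\mathcal H$ and whose columns have norm at most $\frac12$. For a unit vector $e\in\mathbb R^d$, set $f=\Pi^\top e$ and $x_k=f\cdot\phi_k\in[-\frac12,\frac12]$. By (A2), $f\cdot Y$ has a smooth density supported in $[-\frac12,\frac12]$, with each derivative bounded uniformly in $e$. All constants below are uniform in $e$ and in $A\in(0,\bar A]$.

*Step 1: Gegenbauer moments of $f\cdot X$.* Define polynomials $\mathcal C_j$ by

$$(1-2xz+z^2)^{-A}=\sum_{j\ge0}\mathcal C_j(x)z^j.$$

We use two classical properties of these polynomials (Szegő 1975). For $j\ge1$,

$$\|\mathcal C_j\|=\frac{(2A)_j}{j!}\le CAj^{2\bar A},\qquad(1-x^2)\mathcal C_j''-(2A+1)x\,\mathcal C_j'=-j(j+2A)\,\mathcal C_j.\tag{12}$$

Integrate the differential equation by parts repeatedly against the density of $f\cdot Y$. Each repetition gains a factor $j^{-2}$, so $|\mathbb E\,\mathcal C_j(f\cdot Y)|\le CAj^{-d-6}$.

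Put $c_j=\mathbb E\,\mathcal C_j(f\cdot X)$. Since $e^{-L/4}\le n^{-2\bar A-d-6}$, Lemma 2 gives

$$|c_j|\le CAj^{-d-6}+CAj^{2\bar A}e^{-L/4}\le CAj^{-d-6},\qquad1\le j\le m.\tag{13}$$

*Step 2: Chebyshev moments of the topics.* By (2) and analytic continuation,

$$\Phi(z):=\sum_{j\ge0}c_jz^j=\prod_k(1-2x_kz+z^2)^{-\alpha_k},\qquad|z|<1.$$

The product shows that $|\Phi|\ge4^{-\bar A}$ on the disk, regardless of the number of topics. The Chebyshev polynomials $T_j$ satisfy $-\log(1-2xz+z^2)=2\sum_{j\ge1}T_j(x)z^j/j$, so

$$\frac{z\Phi'(z)}{\Phi(z)}=2A\sum_{j\ge1}t_jz^j,\qquad t_j=\sum_k\nu_kT_j(x_k).\tag{14}$$

Let $\Phi_m(z)=\sum_{j\le m}c_jz^j$. By (13), its derivatives of orders $1,\dots,d+4$ are bounded by $CA$ on the closed unit disk. By (12), $\Phi-\Phi_m\to0$ uniformly on $|z|\le1-m^{-1/2}$. Together with the bound on $\Phi_m'$, this gives $|\Phi_m|\ge4^{-\bar A}/2$ on the closed unit disk for large $n$.

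It follows that $z\Phi_m'/\Phi_m$ is analytic there, with derivatives of orders $0,\dots,d+3$ bounded by $CA$. Its $j$th Taylor coefficient is therefore at most $CAj^{-d-3}$ in absolute value. Its coefficients through degree $m$ equal those in (14). Dividing by $A$, we obtain

$$|t_j|\le Cj^{-d-3},\qquad1\le j\le m.\tag{15}$$

*Step 3: Fourier decay.* The signed density

$$h(x)=\frac{1+2\sum_{j=1}^mt_jT_j(x)}{\pi\sqrt{1-x^2}},\qquad -1<x<1,$$

integrates polynomials of degree at most $m$ exactly as $\sum_k\nu_k\delta_{x_k}$ does. By (15), $\int|h|\le C$, and $h$ and its first $d+1$ derivatives are bounded by $C$ on $[-\frac34,\frac34]$.

Fix a smooth function $\chi$ supported in that interval and equal to one on $[-\frac12,\frac12]$. By Jackson's theorem, $\chi$ is within $Cm^{-d-1}$ on $[-1,1]$ of a polynomial of degree at most $m/2$. For $|\omega|\le m/10$, the Taylor polynomial of $e^{i\omega x}$ of degree $\lfloor m/2\rfloor$ has error at most $5^{-m/2}\exp(m/2)$ there. Multiplying these approximations gives

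$$\sum_k\nu_ke^{i\omega x_k}=\int\chi(x)h(x)e^{i\omega x}dx+O(m^{-d-1}).$$

Integrate by parts $d+1$ times. Since the direction was arbitrary, the function $\hat\nu(\xi)=\sum_k\nu_ke^{i\xi\cdot\Pi\phi_k}$ satisfies

$$|\hat\nu(\xi)|\le C(1+\|\xi\|)^{-d-1},\qquad\|\xi\|\le m/10.\tag{16}$$

*Step 4: Counting topics.* Let $\lambda$ be the convolution with itself of the indicator of the ball of radius $\frac12$ in $\mathbb R^d$. Its transform $\Lambda(y)=\int\lambda(\xi)e^{i\xi\cdot y}d\xi$ is nonnegative everywhere and at least $c$ on the unit ball.

Given $r\ge(nL)^{-1/2}$, put $\varrho=\min\{m/10,\,1/(\|\Pi\|r)\}\ge c/r$. By (16),

$$\sum_{k:\,\|\phi_k-x\|\le r}\nu_k\le C\sum_k\nu_k\Lambda\big(\varrho\,\Pi(\phi_k-x)\big)\le C\varrho^{-d}\int_{\|\xi\|\le\varrho}|\hat\nu(\xi)|\,d\xi\le Cr^d.$$

This is (4). Taking $r=(nL)^{-1/2}$ shows that each distinct topic has weight at most $C(nL)^{-d/2}$. The weights sum to one, which proves the bound on their number. ∎

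### A.5 Lower Bound on the Loss Curve

*Proof of Theorem 2, lower bound.* Put $\ell=\log K$. It suffices to consider a sequence of models with at most $K$ topics and loss $R=O(\log\ell/\ell)$. Since $\mathrm{TV}\to0$, (11) implies that $X$ converges in law to $G$. By (3),

$$X\overset d=(1-U)\phi_I+UX',\tag{17}$$

where $X'$ is an independent copy of $X$.

*Step 1: $A\to0$.* Otherwise, by (10), there is a subsequence along which $A$ has a finite positive limit and $\phi_I$ converges in law to a variable with support $S_0$. The limit of (17) is a distributional identity for $G$ in which $U$ has support $[0,1]$.

Thus $S$ contains $S_0$ and every segment from $S_0$ to $S$. By induction it contains the convex hull of $S_0$. Iterating the identity shows that $S$ is also contained in that hull. This makes $S$ convex, contrary to (A3). Hence $A\to0$, so $U\to0$ in probability, and (17) shows that $\phi_I$ converges in law to $G$.

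*Step 2: Spikes.* Fix $0<\varepsilon<a/d$ and put $r=K^{-(1+\varepsilon)/d}$, so that $nr^2\ge n^{c}$. Let $\mathcal E$ be the event that $\hat y$ is within $3r$ of a fitted topic. By (11) and (17),

$$p_M(\mathcal E)\ge(1-o(1))\,\mathbb P(U\le r)=(1-o(1))\,r^A.$$

Since $g$ is bounded, $p_0(\mathcal E)\le CKr^d+1/(nr^2)$, which is polynomially small in $n$. Now (7) gives $r^A=O(\log\ell/\ell)$. Taking logarithms,

$$A\ge(1-o(1))\,\frac{d\log\ell}{(1+\varepsilon)\ell}.\tag{18}$$

*Step 3: Mass outside the support.* Let $O_\delta=\{x\in\mathbb R^V:\operatorname{dist}(x,S)>\delta\}$. The density of $U$ is $Au^{A-1}$. By (17), the portmanteau theorem and Fatou's lemma,

$$\liminf\frac{\mathbb P(X\in O_{2\delta})}{A}\ge\gamma_\delta:=\int_0^1\mathbb P\big((1-u)Y+uY'\in O_{2\delta}\big)\frac{du}u.$$

By (11), the event $\{\hat y\in O_\delta\}$ has $p_M$-probability at least $(\gamma_\delta-o(1))A$. Its $p_0$-probability is exponentially small in $n$, and so is $o(A)$ by (18). Thus (7) gives $R\ge(\gamma_\delta-o(1))A$.

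As $\delta\downarrow0$, we have $\gamma_\delta\uparrow\gamma$. Combining this with (18) and letting $\varepsilon\downarrow0$ proves the lower bound. ∎

### A.6 Upper Bound on the Loss Curve

*Proof of Theorem 2, upper bound.* Fix $0<\varepsilon\le\frac13$. With $\ell=\log K$, set

$$A=(1+3\varepsilon)\frac{d\log\ell}{\ell},\qquad u_0=K^{-(1-\varepsilon)/d},\qquad u_1=1-\frac1\ell,\qquad J=\lceil\log^2\ell\rceil .$$

Use the $K_0$ true topics and $K-K_0$ topics drawn independently from $G$, with every $\alpha_k=A/K$. We show that some realization has loss at most $(\gamma+o(1))A$. Letting $\varepsilon\downarrow0$ then completes the proof.

*Step 1: Truncation.* Iterating (3) gives

$$X=\sum_{j\le J}\pi_j\phi_{I_j}+\pi_{J+1}X',\qquad\pi_j=(1-U_j)\prod_{i<j}U_i\ \ (j\le J),\qquad\pi_{J+1}=\prod_{i\le J}U_i.$$

Call $\omega=(U_j,I_j)_{j\le J}$ *good* if the following hold:

- every $U_j$ lies in $[u_0,u_1]$;
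- $\prod_{j=2}^JU_j\le n^{-3}$;
- the labels $I_j$ are distinct and refer to randomly drawn topics.

The first condition fails with probability at most $J(\ell^{-1-\varepsilon}+2A/\ell)$. The variables $-A\log U_j$ are standard exponential and $A\log n=O(\log\ell)$, so the second fails with probability at most $(C\log\ell)^{J-1}/(J-1)!$. The third fails with probability $O(J^2/K)$. All three bounds are $o(A)$.

Form $\tilde X$ by replacing $X'$ with a fresh draw from $G$. Let $\tilde g_\omega$ be its density given $\omega$ and the topics, and put $\tilde g=\mathbb E_\omega[\mathbf 1_{\rm good}\,\tilde g_\omega]$. For good $\omega$, we have $X(v)\ge(1-n^{-3}/b)\tilde X(v)$ for every $v$. This gives one lower bound on $p_M$, and (9) gives another. Averaging them with weights $1-1/n$ and $1/n$ yields

$$p_M\ge\int g^*(x)\,x^{\otimes n}\,dx,\qquad g^*=(1-2/n)\tilde g+n^{-C}g.$$

The log-sum inequality now implies

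$$R_n(M)\le\int g\log(g/g^*).\tag{19}$$

*Step 2: Concentration.* Let $\bar g$ be the expectation of $\tilde g$ over the topics. We use a second-moment argument of a type familiar from random self-similar measures (Peres et al. 2006).

Take independent $\omega,\omega'$, and consider outcomes in which both are good. If their label sets are disjoint, then $\tilde g_\omega$ and $\tilde g_{\omega'}$ depend on different topics and have zero covariance.

Otherwise, let $j$ be the first index for which $I_j$ is not a label of $\omega'$, with $j=J+1$ if there is none. For $j\le J$, averaging over $\phi_{I_j}$ bounds $\tilde g_\omega$ by $\|g\|_\infty\pi_j^{-d}$ and leaves $\tilde g_{\omega'}$ unchanged. For $j=J+1$, this bound holds without averaging. Since $\pi_j\ge u_0^{j-1}/\ell$,

$$\mathbb E_{\rm topics}\int\tilde g_\omega\tilde g_{\omega'}\le C\ell^dK^{(1-\varepsilon)(j-1)}.$$

The label sets meet with probability at most $J^2/K$. For $i\ge1$, we have $j=i+1$ with probability at most $(J/K)^i$. Therefore, for large $n$,

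$$\mathbb E_{\rm topics}\int(\tilde g-\bar g)^2\le C\ell^d\Big(\frac{J^2}K+\sum_{i\ge1}(JK^{-\varepsilon})^i\Big)\le K^{-\varepsilon/2}.$$

All these densities are supported in $\Sigma$, so we may fix topics for which

$$\int|\tilde g-\bar g|\le CK^{-\varepsilon/4}.\tag{20}$$

*Step 3: The averaged density.* Goodness constrains $U_1$ separately from the other variables. Hence, with a scalar factor $1-o(A)$,

$$\bar g=(1-o(A))F,\qquad F=\int_{u_0}^{u_1}Au^{A-1}g_u\,du.$$

Here $g_u$ is the density of $(1-u)Y+uZ$, where $Z\in\Sigma$ is independent of $Y$ and its law does not depend on $u$. Since $U_2\to0$ in probability, $Z$ converges in law to $G$.

Let $g_u^0$ be the density of $(1-u)Y+uY'$. From

$$g_u(x)=(1-u)^{-d}\,\mathbb E\,g\Big(\frac{x-uZ}{1-u}\Big)$$

we see that $g_u\to g_u^0$ pointwise. There is also a constant $C_3\ge2\|g\|_\infty$ such that

$$g_u\ge g-C_3u,\qquad|g_u^0-g|\le C_3u.\tag{21}$$

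For $u\le\frac12$ these follow from the Lipschitz property. For $u>\frac12$ they follow from $g_u\ge0$ and $g_u^0\le2^d\|g\|_\infty$.

Put $H=\int_0^1(g_u^0-g)\,du/u$. By (21), $H$ is bounded. Fubini's theorem gives $\int H=0$, and so $\int_SH=-\gamma$. Since $\mathbb P(U\notin[u_0,u_1])=o(A)$, Fatou's lemma and (21) give $\liminf(F-g)/A\ge H$ pointwise. Consequently,

$$\liminf A^{-1}g\log(F/g)\ge H\quad\text{wherever }g>0.$$

To integrate this inequality, let $S_1=\{g\ge\ell^{-3}\}$. On $S_1$, for large $n$,

$$\frac Fg\ge\int_{u_0}^{g/C_3}Au^{A-1}\Big(1-\frac{C_3u}g\Big)du\ge\frac{(g/C_3)^A}{1+A}-u_0^A\ge1-A\Big(2+\log\frac{C_3}g\Big)\ge\frac12.$$

Thus $A^{-1}g\log(F/g)\ge-2g\,(2+\log(C_3/g))\ge-C$ on $S_1$. The sets $S_1$ increase to $S$ up to a null set. A second application of Fatou's lemma gives

$$\int_{S_1}g\log(g/F)\le(\gamma+o(1))A.\tag{22}$$

*Step 4: Combining the bounds.* Let $S_2=\{x\in S_1:\tilde g\ge(1-\ell^{-2})\bar g\}$. On $S_1\setminus S_2$ we have $|\tilde g-\bar g|\ge\ell^{-2}g/3$. By (20) and the definition of $S_1$, the complement of $S_2$ therefore has $G$-measure $O(\ell^{-3})$. Since $g/g^*\le n^C$, it contributes at most $O(\ell^{-2})=o(A)$ to (19).

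On $S_2$ we have $\log(g/g^*)\le\log(g/F)+o(A)$, uniformly. Finally, $F\le\ell^d\|g\|_\infty$, so $|\log(g/F)|\le C\log\ell$ on $S_1$. Replacing $S_1$ by $S_2$ thus changes (22) by $o(A)$, and (19) is at most $(\gamma+o(1))A$. ∎

### A.7 Model Selection

Write $R_K^*=\min_{M\in\mathcal M_K}R_n(M)$ and $\epsilon_K=nK(\log D)^2/D$. We first prove an oracle inequality by the standard covering argument.

**Lemma 3** Suppose (A1) holds, and fix $\eta\in(0,1)$. With probability tending to one, the following hold for all $K\le D$ and $\tau\ge0$.

(a) $R_n(\hat M_{\hat K(\tau)})\le(1+\eta)(R_K^*+\tau)+C_\eta\epsilon_K$.

(b) If $\tau\ge2R_K^*+C_\eta\epsilon_K$, then $\hat K(\tau)\le K$.

*Proof.* For $M\in\mathcal M_K$ and large $n$, the variable $Z=\log(p_0(w)/p_M(w))$ satisfies $|Z|\le B=n\log D$ and $\mathbb Ee^{-Z}=1$ under $p_0$. Since $e^{-z}-1+z\ge z^2/(2+B)$ for $z\le B$, we have $\mathbb EZ^2\le(2+B)R_n(M)$.

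Let $\hat R(M)$ be the training average of $Z$, and put $\delta=\eta/10$. Bernstein's inequality gives, with probability at least $1-2e^{-t}$,

$$|\hat R(M)-R_n(M)|\le\delta R_n(M)+C_\eta Bt/D.$$

Expand $p_M$ over topic assignments using (1). If each $\log\alpha_k$ and $\log\phi_k(v)$ changes by at most $1/(nD)$, then $\log p_M$ changes by at most $3/D$. Hence $\mathcal M_K$ has a $3/D$-net, in the uniform norm on $\log p_M$, with at most $e^{CK\log D}$ elements. A union bound shows that, with probability tending to one,

$$|\hat R(M)-R_n(M)|\le\delta R_n(M)+C_\eta\epsilon_K\qquad\text{for all }K\le D,\ M\in\mathcal M_K.$$

Conditionally on the training data, the same inequality holds for the held-out averages $\hat R'$ of the $D$ fitted models, with $\epsilon_1$ in place of $\epsilon_K$. Since $\hat M_K$ minimizes $\hat R$ over $\mathcal M_K$,

$$\hat R'(\hat M_K)\le\frac{(1+\delta)^2}{1-\delta}R_K^*+C_\eta\epsilon_K.$$

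Part (a) follows from $\hat R'(\hat M_{\hat K(\tau)})\le\hat R'(\hat M_K)+\tau$. Part (b) follows because $\hat R'(\hat M_{K'})\ge-C_\eta\epsilon_1$ for every $K'$. ∎

*Proof of Corollary 1.* Take $C_1=3C_0$. Lemma 1 with $L=\log D$ gives $K\le C(n\log D)^{d/2}$ with $R_K^*\le1/D$. For this $K$, we have $\epsilon_K\le Cn^{d+3}/D\le CD^{-3/4}$, so Lemma 3(b) proves the upper bound. By Lemma 3(a), the selected model has loss at most $D^{-1/3}$. Theorem 1(ii) with $L=\frac13\log D$ proves the lower bound. ∎

*Proof of Corollary 2.* We may assume $\kappa>0$. Choose $\kappa'$ strictly between $\kappa$ and $\min\{\beta-1,d/2\}$, and put $K=\lceil n^{\kappa'}\rceil$. The models of Appendix A.6 belong to $\mathcal M_K$. Both $\epsilon_K$ and $1/\log n$ are $o(\log\log n/\log n)$, so Lemma 3(a) bounds the loss of the selected model by

$$(1+\eta+o(1))\frac{d\gamma\log\log n}{\kappa'\log n}.$$

If $1+\eta<\kappa'/\kappa$, Theorem 2 shows that this is eventually smaller than $R_n(\lfloor n^\kappa\rfloor)$. This proves the lower bound. When $\beta>1+d/2$, the upper bound follows from Lemma 3(b) and Lemma 1 with $L=(d+2)\log n$. ∎

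*Proof of Proposition 1.* If a model has fewer than $K_0$ topics, their affine hull $\mathcal F$ has dimension less than $d$. Its orthogonal projection onto $\mathcal H$ lies in a hyperplane of $\mathcal H$. By absolute continuity of $G$, there is a $\delta>0$, independent of $\mathcal F$, such that $\mathbb P(\operatorname{dist}(Y,\mathcal F)>2\delta)\ge\frac12$.

By (11), the event $\mathcal E=\{\operatorname{dist}(\hat y,\mathcal F)>\delta\}$ has $p_0(\mathcal E)\ge\frac13$ and $p_M(\mathcal E)\le Ce^{-cn}$. Since $R_n(M)\ge p_0(\mathcal E)\log(1/p_M(\mathcal E))-\log2$, we obtain $R_n(K_0-1)\ge cn$ for large $n$.

In case (i), $R_{K_0}^*=0$ and $\epsilon_{K_0}=o(D^{-1/2})$. In case (ii), (9) with $\alpha_k=1/K_0$ gives $R_{K_0}^*=O(\log n)$, and $\epsilon_{K_0}=O(\log^2n)$. In both cases Lemma 3(b) gives $\hat K(\tau)\le K_0$ for the stated tolerance. Lemma 3(a) shows that the selected model has loss $o(n)$, so it has at least $K_0$ topics. ∎
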